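# Tight Bounds for the Node Weighted Budget Problem: Few Distinct Costs and Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *budget* problem we are given an undirected graph with node costs and node profits, and we seek a most profitable connected set that contains a given root and fits a given budget. Moss and Rabani conjectured that it has a polynomial time constant factor approximation. Kortsarz and Nutov refuted this under a complexity assumption. We determine, up to constant factors, how much of the conjecture survives in two directions.

If the costs take $s\ge 2$ distinct values, we achieve ratio $O(\log s)$ in polynomial time. For every large fixed $s$ this is optimal unless P = NP. For arbitrary costs and every small fixed $\epsilon>0$, we achieve ratio $O(\log(1/\epsilon))$ in time $2^{n^\epsilon}$, where $n$ is the number of nodes. This is optimal under the Exponential Time Hypothesis.

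Both upper bounds come from one deterministic algorithm that never exceeds the budget. It also gives $O(\log\log n)$ in polynomial time for arbitrary costs. The same bounds hold for the cost in the *quota* problem, provided that a fixed fraction of the quota may be missed.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with a root $r$. Each node $v$ has a non-negative rational cost $c(v)$ and profit $\pi(v)$. A solution is a connected set of nodes containing $r$, which we identify with a tree spanning it. The *budget* problem asks for the most profitable solution of cost at most $B$. The *quota* problem asks for the cheapest solution of profit at least $Q$. We write B-OPT and Q-OPT for the two optima.

We show that the approximability of the budget problem is governed by the number of different magnitudes among the costs. For an integer $q\ge2$, let $s(q)$ be the least number of intervals of the form $[a,qa]$ that cover the positive costs of the nodes of degree at least three. Put
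$$h=\min\{s(q),\lceil\log_q n\rceil\}.$$
Nodes of degree two are not counted, so arbitrary edge costs can be included by subdividing edges. Throughout, running times omit factors polynomial in the input length.

The budget problem is due to Guha, Moss, Naor, and Schieber (1999). Moss and Rabani (2007) obtained ratio $O(\log n)$ with cost up to $2B$, and conjectured that a constant ratio is possible. Their proof relies on a prize collecting algorithm whose flaw was later repaired by Könemann, Sadeghian, and Sanità (2013). Bateni, Hajiaghayi, and Liaghat (2013) obtained ratio $O(\epsilon^{-2}\log n)$ with cost up to $(1+\epsilon)B$, and ratio $O(\log n)$ with no violation in the unrooted case.

Kortsarz and Nutov (2011) proved a lower bound of $\Omega(\log\log n)$, unless NP has quasi-polynomial time algorithms. In quasi-polynomial time, Ghuge and Nagarajan (2020) achieve $O(\log n/\log\log n)$, even in directed graphs. Trade-offs between time and ratio for directed trees are also studied in arXiv:2612.22610. When only edges have costs, a constant ratio follows from the orienteering algorithm of Blum et al. (2007).

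Our main result is the following.

**Theorem 1.** For every integer $q\ge2$, a deterministic algorithm running in time $n^{O(q)}$ finds a solution of cost at most $B$ and profit at least $\text{B-OPT}/O(\log(h+2))$.

All hidden constants are absolute. With $q=2$, the algorithm is polynomial. Its ratio is then $O(\log s)$ for $s\ge2$ distinct costs, however far apart they are, and it is always $O(\log\log n)$. With $q=\lceil n^{\epsilon/2}\rceil$ for a fixed $\epsilon\le 1/2$, the time is $O(2^{n^\epsilon})$ and the ratio is the constant $O(\log(1/\epsilon))$ on every instance.

We derive Theorem 1 from a bicriteria result for the quota problem.

**Theorem 2.** For every integer $q\ge 2$ and every $\delta\in(0,1/2]$, a deterministic algorithm running in time $n^{O(q)}\delta^{-O(1)}$ finds a solution of profit at least $(1-\delta)Q$ and cost at most $O\big(\log\frac{h+2}{\delta}\big)\cdot\text{Q-OPT}$.

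Neither the dependence on $s$ nor the dependence on $\epsilon$ can be improved.

**Theorem 3.** There is a constant $\gamma>0$ with the following properties.

1. For every sufficiently large fixed $s$, it is NP-hard to approximate the budget problem within $\gamma\log s$ on instances with $s$ distinct positive costs.
2. Assume the Exponential Time Hypothesis (ETH). For every sufficiently small fixed $\epsilon>0$, no algorithm running in time $O(2^{n^\epsilon})$ approximates the budget problem within $\gamma\log(1/\epsilon)$.

Both claims hold even if cost $2B$ is allowed. They also hold for the cost factor in Theorem 2 with $\delta=1/2$.

Thus, under ETH, the time needed to reach a large constant ratio $\alpha$ is $\exp\big(n^{2^{-\Theta(\alpha)}}\big)$.

We follow the plan of Moss and Rabani: solve a linear program, convert its solution into a packing of trees, and trim. The new ingredients are the program and the packing. The program replaces the cut constraints of each node by $O(h+1)$ covering requirements, which is why oversampling by a factor of order $\log(h+2)$ suffices. The packing places the sampled sets in nested blocks, so that nodes of all fractional values are served together at no further loss.

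Several other ingredients are borrowed. Covering requirements indexed by a terminal and a radius appear in online algorithms for node weighted Steiner problems (Hajiaghayi, Liaghat, and Panigrahi (2017); Borst, Eliáš, and Venzin (2025)). The enumeration of small subtrees is in the spirit of Borchers and Du (1997). We also use the long path decomposition (see Bender and Farach-Colton (2004)), facility location clustering (Shmoys, Tardos, and Aardal (1997)), and the notion of excess of Blum et al. Theorem 3 amplifies the hardness of covering, in the spirit of Kortsarz and Nutov, while tracking the number of costs and the instance size.

Section 2 presents the relaxation and Section 3 the packing. Sections 4, 5, and 6 prove Theorems 2, 1, and 3, respectively.

## 2 The Relaxation

Since every solution contains the root, we may assume that $c(r)=0$. Let $L(v)$ be the least cost of a path from $r$ to $v$, including $v$. In Sections 2 and 3, $B>0$ is a given bound, and $L(v)\le B$ for all $v$.

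For $u\ne v$, let $d(u,v)$ be the least cost of a path from $u$ to $v$, including both ends, and let $\operatorname{gap}(u,v)=d(u,v)-c(v)$. Put $d(v,v)=\operatorname{gap}(v,v)=0$. Both functions satisfy the triangle inequality. For a set $O$, let $\operatorname{gap}(t,O)=\min_{v\in O}\operatorname{gap}(t,v)$. This bounds the cost of joining $t$ to $O$ once $O$ has been paid for.

### 2.1 The Program

The *scales* are the numbers $2^iB$ for integers $-\lceil\log_2n\rceil\le i\le2$.

A *cluster* is a connected set $O$ together with a *price* $\rho(O)\ge c(O)$. For every nonempty $X\subseteq V$ with $|X|\le8q$, compute a cheapest connected set containing $X$, by the dynamic program of Dreyfus and Wagner (1971). This set, priced at any scale not below its cost, is a *small cluster*. Its *range* for a node $t$ is the possibly empty interval
$$J_t(O)=[\operatorname{gap}(t,O),\rho(O)).$$

For every scale $\Theta$, the *network* $N_\Theta$ is the complete graph on $V$ and a new sink $\omega$. Its edge lengths are $\ell_\Theta(uv)=d(u,v)$ and $\ell_\Theta(v\omega)=\Theta+c(v)$.

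A *portal* of $N_\Theta$ is a triple $a=(v,\theta,\Theta)$, where $v\in V$ and $\theta<\Theta$ is a scale. Its price is $\rho(a)=\theta$. Its range $J_t(a)$ is $[\theta,\Theta)$ if $d(t,v)\le\theta$, and is empty otherwise.

Small clusters and portals are called *items*. Put $H=6h+10$. The following feasibility program is denoted Q-LP:

$$\begin{array}{lll}
\sum_a\rho(a)y_a+\sum_{\Theta}\sum_e\ell_\Theta(e)z_{\Theta,e}\le50B & & (1)\\
\sum_t\pi(t)p_t\ge Q & & (2)\\
f_{t,a}\le y_a & \forall t,\ \forall a & (3)\\
\sum_{a\,|\,x\in J_t(a)}f_{t,a}\ge p_t & \forall t,\ \forall x\in[0,B) & (4)\\
\sum_af_{t,a}\le Hp_t & \forall t & (5)\\
\sum_{a=(v,\theta,\Theta)\,|\,v\in S}f_{t,a}\le\sum_{e\in\partial S}z_{\Theta,e} & \forall t,\ \forall\Theta,\ \forall S\subseteq V & (6)\\
y,z,f\ge0,\quad 0\le p\le 1. & &
\end{array}$$

Here $t$ ranges over nodes, $a$ ranges over items, and $\partial S$ is the set of edges of $N_\Theta$ leaving $S$. In words, a selected node must cover $[0,B)$ by the ranges of at most $H$ purchased items, and each portal it uses must be connected to its sink.

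It suffices to impose (4) at $0$ and at the endpoints of ranges. Constraints (6) can be written with one flow for each pair $t,\Theta$. Hence Q-LP can be solved in time $n^{O(q)}$.

### 2.2 Analysis

**Lemma 4.** If some solution $T$ has $c(T)\le B$ and $\pi(T)\ge Q$, then Q-LP is feasible.

*Proof.* Root $T$ at $r$. Every inner node *prefers* one child at which a costliest downward path starts. The preferred edges partition the nodes into *long paths*. A node from which a long path hangs is a *branch node*. It is either $r$ or has degree at least three. We use two properties of a long path $P$:

- No downward path from the top of $P$ costs more than $c(P)$.
- The long path from which $P$ hangs costs at least $c(P)$.

For $0\le x\le B$, let $\langle x\rangle$ be the smallest scale that is at least $2x$, so $\langle x\rangle\le4x+B/n$. Write $\langle v\rangle$ and $\langle P\rangle$ for $\langle c(v)\rangle$ and $\langle c(P)\rangle$. Then
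$$\sum_{v\in T}\langle v\rangle\le5B,\qquad\sum_P\langle P\rangle\le5B.\tag{7}$$

*Bands and regions.* A *band* is a set of consecutive scales. It is *narrow* if its largest scale is at most $2q$ times its smallest, and *wide* otherwise. We partition the scales into at most $2h+3$ bands so that $\langle v\rangle$ lies in a narrow band for every branch node $v$.

If $h=s(q)$, the smallest scale and the $h$ cost intervals give at most $h+1$ narrow bands, after overlaps are trimmed. The remaining scales form at most $h+1$ bands. If $h=\lceil\log_qn\rceil$, then $h+2$ narrow bands suffice, because there are at most $\log_2n+4$ scales and any $\lfloor\log_2q\rfloor+2$ consecutive ones form a narrow band.

A *region* is a maximal connected union of long paths $P$ whose scales $\langle P\rangle$ lie in the same band. For a region $C$, let $R(C)$ be the scale of its top long path. This is the largest scale of a long path in $C$. Let $\Theta(C)$ be the smallest scale of the band if the band is narrow, and let $\Theta(C)=R(C)$ otherwise. The regions met on the way from a node to $r$ lie in strictly increasing bands.

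*Purchases.* We set to $1$ the variables $y$ and $z$ of the following items and edges. The cost bounds follow from (7).

(a) Buy the cluster $\{v\}$ at price $\langle v\rangle$ for each $v\in T$, and the cluster $\{r\}$ at price $B$. This costs at most $6B$.

(b) For each node $v$ of a region $C$, buy the portal $(v,\langle v\rangle,\Theta(C))$. For each region $C'$ hanging from $v$, also buy $(v,R(C'),\Theta(C))$. Skip a triple if its second entry is not below its third. This costs at most $10B$.

(c) For each long path $P$ of a region $C$, buy the edges of $P$ in $N_{\Theta(C)}$. Their length is at most $2c(P)$. If the band is narrow, or if $P$ is the top path of $C$, join the top of $P$ to $\omega$. This edge has length at most $\frac32\langle P\rangle$.

In the remaining case, join the top of $P$ to its parent $v$. The scale $\langle v\rangle$ is at most $R(C)$ and lies in a narrow band, so it lies below the wide band of $C$. This edge therefore has length at most $\langle P\rangle$. Now every node of $C$ is connected to $\omega$ in $N_{\Theta(C)}$. The total cost is at most $10B$.

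(d) Let $C$ be a region of a narrow band, with $R=R(C)$ and $\Theta=\Theta(C)$. On each long path $P$ of $C$, mark the top node. Then walk down $P$, and mark the current node whenever the cost accumulated since the last mark exceeds $\Theta/2$. Every node of $P$ has gap at most $\Theta/2$ to a mark. The number of marks is at most $1+2c(P)/\Theta\le2\langle P\rangle/\Theta$.

Order the long paths of $C$ by a depth first search that visits preferred children first. Cut this sequence into groups, closing a group as soon as its scales sum to at least $R$. Each group has sum below $2R$, so it has at most $4R/\Theta\le8q$ marks.

In this order, each long path after the first hangs from an ancestor of the previous path's leaf. A group therefore becomes connected when we add the path from its first leaf to the top of $C$. The resulting set costs at most $R+R/2$. Buy the small cluster defined by the marks of the group, at price $2R$. There are at most $2\sum_{P\subseteq C}\langle P\rangle/R$ groups in $C$, so the cost over all regions is at most $20B$.

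Together, (a)–(d) satisfy (1).

*Usage.* For $t\notin T$, set $p_t=0$ and $f_{t,a}=0$. For $t\in T$, set $p_t=1$, which gives (2). Let $C_1,\dots,C_m$ be the regions on the way from $t$ to $r$, and let $v_i$ be the first node reached in $C_i$. Put $R_i=R(C_i)$ and $R_0=0$. Since $v_1=t$, and by the first property of long paths, $\operatorname{gap}(t,v_i)\le R_{i-1}/2$.

Let $\theta_i=\max\{R_{i-1},\langle v_i\rangle\}$, so that $d(t,v_i)\le\theta_i$. We cover $[R_{i-1},R_i)$ with at most three purchased items:

- The cluster $\{v_i\}$ covers $[R_{i-1},\theta_i)$.
- The portal $(v_i,\theta_i,\Theta(C_i))$ covers $[\theta_i,\Theta(C_i))$, if this interval is nonempty. For a wide band this finishes the job.
- For a narrow band, the cluster of the group containing $v_i$ has gap at most $R_{i-1}/2+\Theta(C_i)/2\le\Theta(C_i)$ from $t$. It covers $[\Theta(C_i),R_i)$.

Finally, $\{r\}$ at price $B$ covers $[R_m,B)$. Set $f_{t,a}=1$ for these items. There are at most $3(2h+3)+1=H$ of them, so (3)–(5) hold. Node $t$ uses at most one portal in each network, and (c) connects that portal to the sink. This gives (6). ∎

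## 3 Tree Packings

We first convert the networks into clusters. For this we use the packing theorem for edge capacities of Moss and Rabani (2007, Theorem 2, part 2). It does not depend on their node weighted prize collecting algorithm. It also follows from Bang-Jensen, Frank, and Jackson (1995), in the polynomial time version of Post and Swamy (2015).

> Given an undirected graph with rational edge capacities $z$ and a node $\omega$, one can compute in polynomial time weighted trees containing $\omega$ with two properties. Each edge $e$ lies in trees of total weight at most $2z_e$. Each node $v\neq\omega$ lies in trees of total weight at least $\min\{1,\lambda_v\}$, where $\lambda_v$ is the minimum capacity of a cut between $v$ and $\omega$.

**Lemma 5.** From a feasible solution of Q-LP one can compute, in time $n^{O(q)}$, clusters $O$ with weights $\bar y_O$ such that $\sum_O\rho(O)\bar y_O\le100B$ and the following holds. Each $t$ with $p_t>0$ has radii $0=x_0<x_1<\dots<x_m$, with $x_m\ge B$ and $m\le2H$, and families of clusters $\mathcal F_1(t),\dots,\mathcal F_m(t)$. Each family has weight at least $p_t/2$, and
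$$\operatorname{gap}(t,O)\le2x_{i-1},\qquad\rho(O)\ge x_i\qquad\forall O\in\mathcal F_i(t).\tag{8}$$

*Proof.* Fix $t$ and weigh the items by $f_{t,a}$. Suppose that $x_{i-1}<B$. By (4), the items whose ranges contain $x_{i-1}$ weigh at least $p_t$. Let $x_i$ be the largest number such that those among them with right endpoint at least $x_i$ weigh at least $p_t/2$. Call this subset $A_i(t)$. By maximality, the items with right endpoint in $(x_{i-1},x_i]$ weigh more than $p_t/2$. By (5), we reach $B$ within $2H$ steps.

Keep every small cluster with its weight $y$, and put the small clusters of $A_i(t)$ into $\mathcal F_i(t)$. It remains to replace the portals.

Fix a network $N_\Theta$. The *demand* $(t,i)$ consists of the portals of $N_\Theta$ in $A_i(t)$, and its *value* is their total weight $f_{t,a}$. Scan the demands of positive value in non-increasing order of value. Select a demand if it shares no portal with a previously selected one.

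For each selected $(t,i)$ and each of its portals $a=(v,\theta,\Theta)$ with $v\ne t$, add capacity $f_{t,a}$ to the edge $tv$. This costs at most $\theta y_a$, and each portal is charged at most once. Every cut between $t$ and $\omega$ now has capacity at least the value of $(t,i)$. Indeed, (6) accounts for the portals on the side of $t$, and the added capacity accounts for the others.

Apply the packing theorem to the augmented capacities, and split each tree at $\omega$ into branches. Replace the edges of a branch inside $V$ by cheapest paths of $G$. This gives a connected set, whose price we define as the length of the branch, including its edge to $\omega$. The price is at least $\Theta$ and at least the cost of the set. The new cluster inherits the weight of its tree. Clusters from different trees or networks are regarded as distinct. By (1), the weighted price of all clusters, old and new, is at most $100B$.

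Every demand $(t,i)$ of positive value shares a portal $(v,\theta,\Theta)$ with a selected demand $(t',i')$ of no smaller value, possibly itself. Then $d(t,t')\le2\theta\le2x_{i-1}$ and $\Theta\ge x_i$. So the clusters from $N_\Theta$ that contain $t'$ satisfy (8), and we add them to $\mathcal F_i(t)$. Their weight is at least the smaller of $1$ and the value of $(t,i)$. Summing over the networks and using (3), $\mathcal F_i(t)$ has weight at least $p_t/2$. ∎

If all values $p_t$ were equal, we could now sample clusters until most nodes see one in each of their families. Different values of $p_t$ call for different sampling rates. The next proof gets all rates from one sample, by letting $t$ search among about $1/p_t$ trees.

**Lemma 6.** Take a feasible solution of Q-LP, and let $\Pi$ be the sum of $\pi(t)p_t$ over the nodes with $p_t\ge\delta/(2n)$. In time $n^{O(q)}\delta^{-O(1)}$ one can compute solutions $T_1,\dots,T_K$ with average cost $O(B\log(H/\delta))$ and average profit at least $(1-\delta/2)\Pi$.

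*Proof.* Assume that $\Pi>0$, and consider only the nodes with $p_t\ge\delta/(2n)$. Let $w_t$ be the largest power of two not exceeding $1/p_t$, and let $K=\max_tw_t\le2n/\delta$.

Call $1,\dots,K$ *slots*. For each $t$, divide the slots into consecutive *blocks* of length $w_t$. Any two blocks, even of different nodes, are disjoint or nested. A *request* is a pair $(t,I)$, where $I$ is a block of $t$. Its *worth* is $\pi(t)p_tw_t\le\pi(t)$. The total worth of all requests is $K\Pi$.

*Sampling.* Let $\alpha=\lceil4\ln(8H/\delta)\rceil$. Independently for each cluster $O$ of Lemma 5 and each slot, place a *copy* of $O$ in the slot with probability $\min\{1,\alpha\bar y_O\}$. A request $(t,I)$ *misses* $\mathcal F_i(t)$ if no member of this family has a copy in $I$. Since $w_tp_t>1/2$, this has probability at most $e^{-\alpha w_tp_t/2}\le\delta/(8H)$. A request that misses no family is *served*.

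Let $Y$ be the total price of all copies. Let $Z$ be the sum, over all requests, of the worth times the number of missed families. Then
$$\mathbb E\left[\frac{Y}{200\alpha KB}+\frac{Z}{\delta K\Pi/2}\right]\le\frac12+\frac12 .$$
Conditional expectations of this quantity are explicit sums of products. We can therefore fix the choices one at a time so that its final value is at most $1$. Then $Y\le200\alpha KB$, and the served requests have worth at least $(1-\delta/2)K\Pi$.

*Routes.* For a served request $(t,I)$, choose in $I$ a copy $O_i$ from each family $\mathcal F_i(t)$. Its *route* consists of $O_1$ and of every $O_i$ whose price exceeds all earlier prices in this sequence.

Let $O_i$ be on the route. By (8), $\operatorname{gap}(t,O_i)\le2\rho(O_i)$. If $O_j$ is next on the route, then $x_{j-1}\le\rho(O_{j-1})\le\rho(O_i)$, so $\operatorname{gap}(t,O_j)\le2\rho(O_i)$. If $O_i$ is last, then $\rho(O_i)\ge x_m\ge B\ge L(t)$. Hence $O_i$ can be joined through $t$ to the next copy, or to $r$, at cost at most $4\rho(O_i)$. Also, $t$ can be joined to $O_1$ at no cost, because $x_0=0$.

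*Assembling the trees.* Consider a copy $O$ that lies on some route. The blocks of the requests whose routes contain $O$ all contain its slot, so they are nested. Choose one of these requests with a smallest block, and call that block $I(O)$. The *parent* of $O$ is the next copy on the chosen route, or $r$ if there is none. Join $O$ to its parent as above. Prices increase strictly from a copy to its parent copy, so there are no cycles.

If a copy $O'$ is the parent of $O$, then the request chosen for $O$ also passes through $O'$. Hence $I(O')\subseteq I(O)$. It follows that all copies that are ancestors of $O$ lie in slots of $I(O)$.

Assign each copy to the slot of the last copy on its way to $r$. Let $T_j$ consist of $r$, the copies assigned to slot $j$, and their joining paths. Also add the zero cost path from $t$ to $O_1$ for every served request whose first copy is assigned to $j$. Each $T_j$ is connected, and $\sum_jc(T_j)\le5Y\le1000\alpha KB$.

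A served request $(t,I)$ puts $t$ into some $T_j$ with $j\in I(O_1)\subseteq I$. The blocks of $t$ are disjoint, so its served requests put it into different trees. Thus $\sum_j\pi(T_j)$ is at least the worth of the served requests. ∎

## 4 The Quota Problem

We need a standard way of splitting a tree. The *top* of a subtree is its node nearest to the root.

**Lemma 7.** Let $\sigma>0$. A rooted tree with non-negative node weights of total $W$ can be covered, in polynomial time, by at most $1+2W/\sigma$ subtrees, each of weight at most $\sigma$ when its top is not counted.

*Proof.* If the whole tree qualifies, output it. Otherwise take a lowest node $v$ whose proper descendants weigh more than $\sigma$. The full subtree of each child of $v$ qualifies. If one of them weighs at least $\sigma/2$, counting its top, output and delete it. If not, choose some of them with total weight between $\sigma/2$ and $\sigma$, output them together with $v$, and delete them, keeping $v$. Then repeat. Every round but the last deletes weight at least $\sigma/2$. ∎

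*Proof of Theorem 2.* The case $\text{Q-OPT}=0$ is solved by the zero cost component of $r$. Otherwise, try values of $B$ by doubling, and keep the cheapest output. Consider the value with $\text{Q-OPT}\le B\le2\,\text{Q-OPT}$. Delete the nodes with $L(v)>B$, and reduce every profit above $Q$ to $Q$.

By Lemma 4, Q-LP is feasible. The nodes with $p_t<\delta/(2n)$ contribute at most $\delta Q/2$ to (2). So Lemma 6 gives trees of average profit at least $Q'=(1-\delta)Q$ and average cost at most $A=O(B\log(H/\delta))$.

We finish by combining two trees, as Moss and Rabani do. Take a cheapest convex combination of the trees with profit at least $Q'$. A basic solution uses at most two of them. If it uses one, output that tree. Otherwise call them $T'$ and $T''$, where $\pi(T'')\ge Q'$, and let $\mu$ be the coefficient of $T''$. If $\mu\ge1/2$, then $c(T'')\le2A$ and we output $T''$.

If $\mu<1/2$, then $c(T')\le2A$. Apply Lemma 7 to $T''$ with weights $c$ and $\sigma=B$, obtaining $N\le1+2c(T'')/B$ subtrees. Each costs at most $2B$ together with a cheapest path from $r$ to its top. Credit each node of $T''\setminus T'$ to one subtree containing it. Add to $T'$ the $\lceil\mu N\rceil$ subtrees of largest credited profit, with their paths.

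The resulting profit is at least $\pi(T')+\mu(\pi(T'')-\pi(T'))\ge Q'$. Since $\mu c(T'')\le A$, the cost is at most $2A+2B(\mu N+1)\le6A+4B$. ∎

## 5 The Budget Problem

Let $\beta=O(\log(h+2))$ be the cost factor of Theorem 2 for $\delta=1/2$. The difficulty with a strict budget is that an optimal tree may spend nearly all of it on reaching its farthest node. We arrange to lose the factor $\beta$ only on the remainder.

Delete the nodes with $L(v)>B$. The largest remaining profit $\pi_{\max}$, which we may assume is positive, is at most B-OPT. Rounding profits down to multiples of $\pi_{\max}/(2n)$ loses at most half of the optimum. We may therefore assume that profits are integers not exceeding $2n$.

Let $T^*$ be optimal for these profits. Guess a node $z\in T^*$ maximizing $L$, and delete the nodes with $L(v)>L(z)$. This does not change $L$ on the remaining nodes. Put $\sigma=B-L(z)$.

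**Lemma 8.** In time $n^{O(q)}$ one can list polynomially many solutions containing $z$, one of which has profit at least $\pi(T^*)/2$ and cost at most $L(z)+(2\beta+3)\sigma$.

*Proof.* Associate with each node $v$ the interval $[L(v)-c(v),L(v)]$. The intervals of adjacent nodes intersect. Call the endpoints of these intervals *breakpoints*. A *window* is a closed interval between two breakpoints, which may coincide.

A *step* is a tuple $(W,u,u',Q)$, consisting of a window, two nodes, and an integer $0\le Q\le2n^2$. Its instance is the graph induced by $u$, $u'$, and the nodes whose intervals lie inside $W$. The root is $u$, the costs of $u$ and $u'$ are set to zero, and a node $v$ keeps its profit only if $L(v)\in W$. None of this increases $h$.

Run the algorithm of Theorem 2 on this instance with quota $Q$ and $\delta=1/2$, and add a cheapest path from $u$ to $u'$ in the instance. Discard the step if either fails. The *charge* of the step is the cost of the resulting tree in the instance, plus $c(u')$ if $u'\ne u$.

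Consider sequences of steps whose windows are disjoint and increasing. We require that the first step has $u=r$, the last has $u'=z$, and each $u'$ is the next step's $u$. The union of the trees of such a sequence is a solution containing $z$. Its cost is at most the total charge. Its profit is at least half the total quota, because the windows are disjoint. By dynamic programming, find a sequence of least charge for each value of the total quota. These form our list.

It remains to exhibit a good sequence. A *cell* is an open interval between consecutive breakpoints. Its *multiplicity* is the number of nodes of $T^*$ whose intervals contain it. Since $T^*$ is connected and contains $r$ and $z$, every multiplicity is positive, and
$$\sum_{\text{cells}}(\text{multiplicity}-1)\cdot\text{length}=c(T^*)-L(z)\le\sigma.\tag{9}$$

Remove the cells of multiplicity one from $[0,L(z)]$. This leaves windows $W_0<\dots<W_m$. For $1\le i\le m$, let $u_i$ be the node of $T^*$ covering the cell just before $W_i$. Put $u_0=r$ and $u_{m+1}=z$.

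Let $T_i^*$ be the set of nodes of $T^*$ whose intervals meet $W_i$. It contains $u_i$ and $u_{i+1}$. Among its nodes, only $u_i$ can extend to the left of $W_i$, and only $u_{i+1}$ can extend to the right. A path of $T^*$ that leaves $T^*_i$ and returns stays on one side of $W_i$ in between. It would therefore leave and return through the same node. Hence $T^*_i$ is connected.

Let $Q_i$ be the profit of the nodes $v\in T^*$ with $L(v)\in W_i$. Then $\sum_iQ_i=\pi(T^*)$, and $T_i^*$ is feasible for the step $(W_i,u_i,u_{i+1},Q_i)$. Cells inside windows have multiplicity at least two. By (9), the costs of the sets $T^*_i$ in their instances sum to at most $2\sigma$. So the trees computed for these steps cost at most $2(\beta+1)\sigma$ in total.

Equal terms of $u_0,\dots,u_{m+1}$ are consecutive, so the additional charges sum to at most $c(T^*)\le L(z)+\sigma$. ∎

*Proof of Theorem 1.* We process every tree on the list, for every guess of $z$, and return the best feasible result. Consider the tree $T$ promised by Lemma 8. If $\sigma=0$, it is already feasible.

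Otherwise, call the path from $r$ to $z$ in $T$ the *spine*. Give a spine node $v$ with parent $u$ the weight $c(v)+L(u)-L(v)\ge0$. Give every other node its cost as its weight. The total weight is $c(T)-L(z)\le(2\beta+3)\sigma$. By Lemma 7, $T$ is covered by at most $4\beta+7$ subtrees, each of weight at most $\sigma$ without its top.

Join such a subtree to $r$ by a cheapest path to its top $v$. If $v$ is off the spine, then so is the whole subtree, and the total cost is at most $L(v)+\sigma$. If $v$ is on the spine, the spine nodes of the subtree form a path from $v$ to some node $v'$. Their weights telescope, and the total cost is at most $L(v')+\sigma$. In both cases the cost is at most $L(z)+\sigma=B$.

The most profitable of these solutions has profit at least $\pi(T^*)/(8\beta+14)$. ∎

## 6 Hardness of Approximation

We use the standard hardness of label cover, which follows from Arora et al. (1998) and Raz (1998).

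> For every fixed $\xi\in(0,1/2)$, a 3-CNF formula of size $N$ can be converted in time $N^{O(\log(1/\xi))}$ into a regular bipartite graph with sides of equal size, label sets $\Sigma,\Sigma'$ of constant size, and a map $\phi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e=uw$ if $\phi_e$ maps the label of $u$ to the label of $w$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\xi$ fraction of the edges.

The next lemma uses the gadget of Lund and Yannakakis (1994).

**Lemma 9.** Fix an integer $\alpha\ge2$, and let $\eta=2^{-4\alpha-2}$. A formula of size $N$ can be converted in time $N^{O(\log\alpha)}$ into a set system and a number $m$ with the following properties. If the formula is satisfiable, $m$ sets cover the universe. Otherwise, any $\alpha m$ or fewer sets leave at least an $\eta$ fraction uncovered.

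*Proof.* Take $\xi=1/(16\alpha^2)$, and let $m$ be the number of vertices of the label cover graph. The universe consists of the pairs $(e,x)$, where $e$ is an edge and $x\in\{0,1\}^{\Sigma'}$. A left vertex $u$ with label $a$ defines the set $\{(e,x)\mid u\in e,\ x_{\phi_e(a)}=1\}$. A right vertex $w$ with label $b$ defines the set $\{(e,x)\mid w\in e,\ x_b=0\}$. A labeling satisfying all edges gives a cover by $m$ sets.

Suppose that the formula is unsatisfiable, and choose at most $\alpha m$ sets. On average, the two ends of an edge have at most $2\alpha$ chosen labels in total. So at least half of the edges have at most $4\alpha$. Call these edges *light*.

Give each vertex a uniformly random chosen label, if it has one. A light edge that has a satisfying pair of chosen labels is satisfied with probability at least $1/(4\alpha^2)$. Such edges therefore form at most a $4\alpha^2\xi=1/4$ fraction of all edges.

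Hence at least a quarter of the edges are light and have no satisfying pair. On each of them, avoiding all chosen sets imposes at most $4\alpha$ consistent conditions on single bits of $x$. At least a $2^{-4\alpha}$ fraction of its elements is uncovered. ∎

*Proof of Theorem 3.* Given a large $s$, let $\alpha$ be the largest integer with $\alpha2^{4\alpha+2}\le s$. Then $\alpha=\Theta(\log s)$ and $\eta s\ge\alpha$. Let $U$ be the universe of Lemma 9.

Create a node of cost zero for every word $\tau$ over $U$ of length at most $s$. The empty word is the root. Each word of length $s$ has profit $|U|^{-s}$, and all other profits are zero. For every word $\tau$ of length $i<s$ and every set $S$ of the system, create a node $(\tau,S)$ of cost $1/(m|U|^i)$. Make it adjacent to $\tau$ and to the words $\tau u$ with $u\in S$. There are $s$ distinct positive costs, and $n=N^{O(s\log\alpha)}$.

If the formula is satisfiable, buying a cover below every word gives cost $s$ and profit $1$.

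Suppose that it is unsatisfiable, and let $T$ be any solution. A word $\tau u$ can be in $T$ only if $\tau$ and some $(\tau,S)$ with $u\in S$ are in $T$. Let $a_i$ be the fraction of the words of length $i$ that are in $T$. Let $b_i$ be the fraction of the words $\tau$ of length $i$ for which $T$ contains more than $\alpha m$ nodes $(\tau,S)$. Then $b_i\le a_i$, and by Lemma 9,
$$a_{i+1}\le a_i-\eta(a_i-b_i),\qquad c(T)\ge\alpha\sum_{i<s}b_i .$$
The first inequality shows that the $a_i$ are non-increasing and that $\sum_{i<s}(a_i-b_i)\le1/\eta$. Therefore
$$\pi(T)=a_s\le\frac1s\sum_{i<s}a_i\le\frac1{\eta s}+\frac{c(T)}{\alpha s}\le\frac{1+c(T)/s}{\alpha}.$$

With $B=s$, every solution of cost at most $2B$ has profit at most $3/\alpha$. With $Q=1$, every solution of profit at least $1/2$ has cost at least $(\alpha/2-1)s$. This proves part 1 in all its forms.

For part 2, take $s=\lfloor\epsilon^{-1/2}\rfloor$, so that $\alpha=\Theta(\log(1/\epsilon))$. For sufficiently small $\epsilon$, we have $n^\epsilon=N^{O(\epsilon s\log\alpha)}=o(N)$. An algorithm as in part 2 would then decide 3-SAT in time $2^{o(N)}$, contradicting ETH (Impagliazzo, Paturi, and Zane (2001)). ∎

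## 7 Concluding Remarks

The parameter $h$ enters the proof only through the number of regions on a path to the root. If every scale is made its own band, this number exceeds the number of branch nodes on the path by at most one. By trying all values of $H$, we may therefore also replace $h$ by the largest number of nodes of degree at least three on a path of an optimal tree, with degrees measured in that tree.

Our upper and lower bounds agree only up to constant factors, which we have not optimized. In the running time $\exp\big(n^{2^{-\Theta(\alpha)}}\big)$ such a factor matters a great deal, and it would be interesting to determine it. We also do not know whether the best constant is the same with and without a budget violation.
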